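# Must an in-context learner encode a model? A necessity theorem for linear regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Akyürek et al. (2023) proposed that in-context learners hold a smaller model in their activations. Constructions and probing experiments show that this can happen. They do not show that it must: a prediction is one number, and a linear model is $d$ numbers. We prove that accuracy forces a model to appear. The setting is noisy Gaussian linear regression. The learner may have any weights and nonlinearities, provided that different parts of the prompt exchange $o(d^2)$ bits.

First, the learner's excess loss bounds the product of two probing errors, one for the ridge weights and one for a dual model that weights the examples. Second, if the excess loss is small, the activations on a single query reveal one of these models, together with a minibatch gradient at it, up to a vanishing fraction of a bit per coordinate. For a natural subclass, the residual stream of the query alone reveals the model. Third, both alternatives occur, and one layer of wide attention between examples can hide both models from every later layer.

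## 1 Introduction

A sequence model that has seen labeled examples in its prompt can often label a new input with no change to its weights (Brown et al., 2020; Garg et al., 2022). The leading explanation of this **in-context learning** (ICL) is the **implicit model hypothesis** of Akyürek et al. (2023): the network fits a small model to the prompt and keeps it in its activations. They built transformers that work this way, and they decoded least-squares weights from trained ones. Did their probes succeed because of how those networks were trained, or would they succeed on any accurate learner?

Statistics gives no reason to expect a model. Vapnik (1998) advised against estimating a whole function when one of its values is wanted. A learner that sees its query can devote its computation to that one value. This paper shows that limited bandwidth nevertheless forces the learner to solve a $d$-dimensional problem and to expose the solution.

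In Section 3, we prove a product law. Two vectors each suffice to predict: the ridge weights $\hat w$, and a dual vector $u$ that says how much each label matters for the query. A learner can leave one of them uncertain only by determining the other. In Section 4, we show that a probe that does not know the task can recover one of the two, along with a gradient evaluated there. This covers one-layer transformers with a chain of thought, deep attention over a fixed context, recurrent networks, and multi-layer softmax transformers with heads of fixed dimension. In Section 5, we show where the hypothesis stops being a theorem.

None of the positive results assumes anything about training beyond its final loss.

## 2 Preliminaries

Most theory of in-context regression constructs networks that run a chosen algorithm (Akyürek et al., 2023; von Oswald et al., 2023; Bai et al., 2023; Fu et al., 2024), or finds the optimum of one linear attention layer (Ahn et al., 2023; Mahankali et al., 2024). Evidence about the contents of deep nonlinear networks comes from probes and interventions (Alain & Bengio, 2016; Hendel et al., 2023).

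Existing necessity results answer other questions. Richens & Everitt (2024) extract a world model from an agent's *behavior* across many environments. Brown et al. (2021) show that some learners must memorize data before seeing their test input. Communication and memory lower bounds for regression (Arjevani & Shamir, 2015; Dagan et al., 2019; Sharan et al., 2019; OpenAI, 2026) limit the accuracy available from a small state. We know of no earlier result that identifies what the activations of an arbitrary accurate regressor must contain while it answers one query.

### 2.1 Architectures and their traces

A prompt has examples $(x_i,y_i)_{i\le n}$ and a query $x\in\mathbb R^d$. We let $d\to\infty$ with $n/d\to\alpha\in(0,\infty)$, so a "learner" is a sequence of learners.

Following Sanford et al. (2023), we view a forward pass as communication. Cut the examples into $K$ consecutive **segments** $D_1,\dots,D_K$, with sizes differing by at most one. The segments take turns writing on a blackboard. Each message is an arbitrary function of the writer's examples, the query, and earlier messages. The final blackboard is the **trace** $\Pi$, and the prediction is a function $f(x,\Pi)$. Random seeds are treated as fixed.

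**Definition.** A learner is **narrow** if, for every fixed $K$, it can be run in this way with a trace of $B=o(d^2)$ bits.

Exchanging covariance matrices, or all the examples, takes order $d^2$ bits. Narrow learners include the following.

**Pooling learners.** These compute finite bit strings

$$z_\ell=\psi_\ell\Big(x,\ z_{<\ell},\ \sum_{i=1}^n\phi_\ell(i,x_i,y_i,x,z_{<\ell})\Big),\qquad \ell=1,\dots,L,$$

and predict from $x$ and the **stream** $z=(z_1,\dots,z_L)$. The maps $\phi_\ell,\psi_\ell$ are arbitrary. The sums use fixed-point accumulators with $o(d^2)$ bits in total, and the trace lists each segment's partial sums.

A softmax head is a ratio of two such sums. So $z$ can be the residual stream of a query token that attends to a fixed context for $L$ layers. It can also be the activations along the chain of thought of a one-layer transformer.

**Recurrent learners.** These may see the query first and make several passes, with (passes) $\times$ (state bits) $=o(d^2)$. The trace lists the states at segment boundaries.

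### 2.2 Training for in-context regression

We use the noisy task distribution of Akyürek et al., rescaled. Fix $\sigma>0$, and independently draw $w^*\sim\mathcal N(0,I/d)$, $x_i,x\sim\mathcal N(0,I)$ and $\xi_i\sim\mathcal N(0,1)$. Labels are $y_i=x_i^\top w^*+\sigma\xi_i$. With $X$ the $n\times d$ input matrix, put

$$S=X^\top X/d+\sigma^2I,\qquad b=X^\top y/d,\qquad \hat w=S^{-1}b,\qquad u=S^{-1}x/\sqrt d .$$

The Bayes prediction is

$$F=x^\top\hat w=\frac1{\sqrt d}\sum_i(u^\top x_i)\,y_i .$$

We call $\hat w$ the **primal model** and $u$ the **dual model**. Both have length of order one.

A learner's **excess loss** over the Bayes predictor is $\mathbb E(f-F)^2$. This is also its squared prediction difference from ridge regression, the behavioral metric of Akyürek et al.

### 2.3 Probes

A **probe** is any measurable function of the query, some specified activations, and a **hint**. The hint is a short bit string that may depend on the whole prompt and on $w^*$. It measures the information missing from the activations. Without activations, describing $\hat w$ to a small error $\gamma$ takes order $d\log(1/\gamma)$ bits. Our hints have at most $\gamma d$ bits.

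Throughout, $C,c>0$ depend only on $\alpha$ and $\sigma$. We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $\operatorname{sym}(M)=(M+M^\top)/2$.

## 3 What does one accurate prediction require?

A small segment affects $F$ through a bilinear form in its second-moment matrix. One argument of the form is close to $u$, and the other is close to $w^*-\hat w$. An accurate trace must determine this form. We show that it can do so only by determining one of the arguments. Proofs are in Appendices A and E.

### 3.1 Preliminaries

The first lemma says that a short trace determines a second-moment matrix in few directions.

**Lemma 1.** *Let $Z$ be an $m\times(d+1)$ standard Gaussian matrix, with $m\le d$. Let $\tilde Z$ be its Frobenius projection onto $\{\|Z\|\le3\sqrt d\}$, and put $\Phi=\tilde Z^\top\tilde Z/\sqrt m$. For large $d$ and every event $A$ of positive probability, the covariance of $\Phi$ given $A$, as an operator on symmetric matrices, has at most $288\,(d/m)\log(1/\mathbb P(A))$ eigenvalues that are at most $1/4$.*

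The second says that if a product of two vectors lies near a small space of matrices, then one factor has a short description.

**Lemma 2.** *Let $\mathcal T$ be an $N$-dimensional space of symmetric $d\times d$ matrices, and let $1\le s\le d-2$. There is a random family of $4^s$ subspaces of $\mathbb R^d$, each of dimension at most $3s$, with the following property. For all $u,e\in\mathbb R^d$, one can select a member $V$ such that*

$$\mathbb E\big[\operatorname{dist}(u,V)\operatorname{dist}(e,V)\big]\le\sqrt2\,\operatorname{dist}\big(\operatorname{sym}(ue^\top),\mathcal T\big)+5|u||e|\sqrt{N/s^2+1/s}.$$

### 3.2 A product law

We begin with probes that are told the task $w^*$. Such a probe must still recover the estimation error $\hat w-w^*$, which has length of order one and changes from prompt to prompt.

**Theorem 1.** *Fix $K$ and $\varepsilon\in(0,1]$. For every narrow learner with excess loss at most $\varepsilon$, there is a probe that reads $(x,\Pi,w^*)$ and a hint of $o(d)$ bits, and returns $w',u'$ with*

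$$\mathbb E\big[\,|\hat w-w'|\cdot|u-u'|\,\big]\le C\sqrt{\varepsilon\log(2/\varepsilon)+1/K}+o(1).$$

**Discussion.** Any two approximations $w',u'$ give a corrected prediction $x^\top w'+\sqrt d\,u'^\top(b-Sw')$, whose error is exactly $\sqrt d\,(u-u')^\top S(\hat w-w')$. Identities of this kind underlie doubly robust estimation (Robins et al., 1994) and adjoint error correction (Pierce & Giles, 2000). They show that two rough models can yield a good prediction. Theorem 1 is a converse: every good prediction by a narrow learner comes with such a pair.

## 4 Can a probe find the model without knowing the task?

The probes of Akyürek et al. do not see $w^*$. Theorem 1 leaves open that the trace holds only a hash of the model, which $w^*$ unlocks. We now rule this out. A trace that determines a model also constrains the gradient of a batch at that model, and a short trace cannot constrain gradients at many independent points. Proofs are in Appendices B, C and E.

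### 4.1 Preliminaries

Call vectors $v_1,\dots,v_s$ **$\tau$-spread** if each is at distance at least $\tau$ from the span of its predecessors.

**Lemma 3.** *Let $X$ be an $m\times d$ standard Gaussian matrix, with $2s\le m\le d$. Fix $\tau$-spread vectors $v_1,\dots,v_s$, any vectors $Y_1,\dots,Y_s$, and $t\in(0,1/3)$. Then*

$$\mathbb P\Big(|X^\top Xv_j/d-Y_j|\le t^2\tau\sqrt{m/d}\ \text{ for all }j\Big)\le\big(2(3t)^{m/2}\big)^s .$$

### 4.2 Models and gradients

For a batch $J$ of examples, define

$$\nabla_J\hat w=X_J^\top(X_J\hat w-y_J)/d,\qquad \nabla_Ju=X_J^\top X_Ju/d .$$

These are the batch's contributions to the gradients of the quadratics that $\hat w$ and $u$ minimize. Their natural scale is $\sqrt{|J|/d}$.

**Theorem 2.** *Let $\gamma\in(0,1/2)$ and $K\ge C\gamma^{-10}$, and consider any narrow learner with excess loss at most $c\gamma^{11}$. For large $d$, there are a batch $J$ of $\Theta(\gamma d)$ examples and a probe that reads $(x,\Pi)$ and a hint of $\gamma d$ bits. The probe names one model $v^*\in\{\hat w,u\}$ and returns vectors $v',g'$ such that, with probability at least $1-\gamma$,*

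$$|v'-v^*|\le\gamma\qquad\text{and}\qquad|g'-\nabla_Jv^*|\le\gamma\sqrt{|J|/d}.$$

The theorem also applies when every token attends to every other, provided the heads stay small as the model grows.

**Corollary.** *Consider softmax transformers, bidirectional or causal, of fixed depth and head dimension and of hidden size at most $d^{2-\Omega(1)}$. Suppose that queries and keys have bounded norm, and that all position-wise maps have magnitude and Lipschitz constant $d^{O(1)}$. Then Theorem 2 holds with the trace replaced by the pooled moments*

$$\sum_{i\in\text{segment}}\mathsf k_i^{\beta}\,(\mathsf v_i,1)$$

*of the keys $\mathsf k_i$ and values $\mathsf v_i$, taken over all layers, heads, segments, and monomials $\mathsf k^\beta$ of degree at most $\log d$.*

### 4.3 A single residual stream

For pooling learners, the probe can do without the segment-wise sums.

**Theorem 3.** *Let $\gamma\in(0,1/2)$ and $r\ge1$. Consider any pooling learner whose stream has at most $rd$ bits and whose excess loss is at most $c\gamma^{11}r^{-3}$. For large $d$, a probe that reads only $(x,z)$ and a hint of $\gamma d$ bits names one of $\hat w,u$ and recovers it within $\gamma$, with probability at least $1-\gamma$.*

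**Discussion.** The hypotheses can be met: gradient descent reaches excess loss $\varepsilon$ with $r=O(\log^2(1/\varepsilon))$.

If a small state is formed before the query arrives, as in the causal case of the corollary, recovering $\hat w$ is easy. The probe runs the readout on many queries and fits a linear function. Theorems 2 and 3 also cover activations computed for one particular query, where this replay is unavailable.

Our probes must be allowed to be nonlinear, because $\psi_\ell$ may recode the stream arbitrarily. Akyürek et al. likewise found that nonlinear probes outperform linear ones.

## 5 When can a learner do without a model?

The last theorem shows that neither alternative can be dropped and that a bandwidth assumption is needed. It is proved in Appendix D.

Say that some activations **hide** a vector at level $\gamma_0$ if no probe that reads them, with a hint of $\gamma_0d$ bits, recovers the vector within $\gamma_0$ with probability at least $1/2$.

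**Theorem 4.** *There is $\gamma_0=\gamma_0(\alpha,\sigma)>0$ such that, for every $\varepsilon\in(0,1/2)$, every fixed $K$ and large $d$, each of the following exists with excess loss at most $\varepsilon$.*

1. *A pooling learner with $r=O(\log^2(1/\varepsilon))$ whose trace hides $u$ at level $\gamma_0$.*
2. *Such a learner whose trace hides $\hat w$ at level $\gamma_0$.*
3. *A causal softmax transformer whose hidden states above the input layer, at all positions together, hide both $\hat w$ and $u$ at level $\gamma_0$. It has real arithmetic, unrestricted position-wise maps, hidden size $O(d)$ and depth $O(\log(1/\varepsilon))$. Examples attend to each other only in the first layer.*

**Discussion.** The third learner uses the kernel trick, with heads of dimension $\Theta(d)$. It computes coefficients for the examples, but these cannot be turned into weights without the inputs. So with heads this wide, a successful probe tells us something about training that the loss does not. For narrow learners, the loss alone guarantees that one of the two models is present.

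## 6 Conclusion

For narrow learners on noisy linear regression, the implicit model hypothesis follows from accuracy, once it is amended to allow the dual model. This suggests an experiment: when a probe for the weights fails on an accurate narrow learner, probe for $S^{-1}x$.

The results have limits. They are asymptotic and assume $\sigma>0$. The probes use a hint and need not be efficient. We have not optimized the exponents in Theorems 2 and 3. Noiseless data and other losses remain open.

## A Theorem 1

**Conventions for all appendices.** Let $\Lambda=\sigma^2+(2+\sqrt\alpha)^2$. Always $\|S^{-1}\|\le\sigma^{-2}$. By the Gaussian operator-norm tail bound, $\|S\|\le\Lambda$ except with probability $\exp(-cd)$. The quantities $\|S\|,|\hat w|,|u|$, and their counterparts with some examples deleted, have bounded moments of every order.

Fix an integer sequence $s$ with $B+d\ll s^2\ll d^2$. A $k$-dimensional ball of radius $R$ has a $\tau$-net of size $(3R/\tau)^k$ for $\tau\le R$. Any independent randomness used by a probe is fixed at the end by averaging.

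Put $\bar\varepsilon=\varepsilon\log(2/\varepsilon)+1/K$. We may assume $K>\alpha+1$, since otherwise the zero probe works.

**Step 1: some segment has little influence given the trace.** Given $(x,w^*)$, the segments are independent. The prompts that produce a given trace form a product set, so the segments stay independent given $(x,w^*,\Pi)$.

Let $F=\sum_{E\subseteq[K]}F_E$ be the orthogonal decomposition of Efron & Stein (1981) under this conditional law. Let $\mathcal F_k$ be generated by $(x,w^*,\Pi,D_{-k})$. Then

$$\sum_k\mathbb E\operatorname{Var}(F\mid\mathcal F_k)=\sum_E|E|\,\mathbb EF_E^2=\sum_{j=0}^{K-1}\ \sum_{|E|>j}\mathbb EF_E^2 .$$

The inner sum is the mean squared distance from $F$ to the sums of functions that each depend on $(x,w^*,\Pi)$ and at most $j$ segments. The prediction $f$ is such a sum, so the inner sum is at most $\varepsilon$.

Since $S$ and $b$ are sums over segments, another such sum is

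$$F_j=\Lambda^{-1}x^\top\sum_{l<j}(I-S/\Lambda)^l\,b .$$

We have $F-F_j=x^\top(I-S/\Lambda)^j\hat w$ and $\mathbb E|\hat w|^2\le1$. Therefore

$$\mathbb E(F-F_j)^2\le(1-\sigma^2/\Lambda)^{2j}+o(1).\tag{1}$$

Summing the smaller of the two bounds over $j$ gives $C\varepsilon\log(2/\varepsilon)+o(1)$. So some $k$ satisfies

$$\mathbb E\operatorname{Var}(F\mid\mathcal F_k)\le C\varepsilon\log(2/\varepsilon)/K+o(1).\tag{2}$$

**Step 2: that influence is bilinear.** Let segment $k$ have $m$ examples, inputs $X_k$ and noise vector $\xi$, and put $\delta=m/d\to\alpha/K$. Define $S_0,w_0,u_0$ like $S,\hat w,u$ but without this segment. Put $e=w^*-w_0$. Then

$$\hat w-w_0=S^{-1}X_k^\top(X_ke+\sigma\xi)/d,\qquad u-u_0=-S^{-1}X_k^\top X_ku_0/d.\tag{3}$$

The pair $(X_k,\xi)$ is independent of $(e,u_0,S_0)$. So $X_ke+\sigma\xi$ and $X_ku_0$ have norm $O(\sqrt m)$ in every $L^q$, and both differences in (3) are $O(\sqrt\delta)$ in every $L^q$.

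The Woodbury identity gives

$$S^{-1}X_k^\top=S_0^{-1}X_k^\top\big(I+X_kS_0^{-1}X_k^\top/d\big)^{-1}.$$

Let $\kappa=\operatorname{tr}(S_0^{-1})/d\le\sigma^{-2}$. Bernstein's inequality for Gaussian quadratic forms, applied on a $1/4$-net of the unit sphere of $\mathbb R^m$, gives $\|X_kS_0^{-1}X_k^\top/d-\kappa I\|=O(\sqrt\delta)$ in every $L^q$. Hence

$$\hat w=w_0+\frac{S_0^{-1}X_k^\top(X_ke+\sigma\xi)}{(1+\kappa)d}+\Delta,\qquad\mathbb E|\Delta|^2\le C\delta^2 .$$

Set $Z=[X_k,\xi]$ and $G=\operatorname{sym}\big((u_0,0)(e,\sigma)^\top\big)$. Taking the inner product with $x$ gives

$$F=x^\top w_0+\frac{\sqrt\delta}{1+\kappa}\Big\langle\frac{Z^\top Z}{\sqrt m},G\Big\rangle+x^\top\Delta .$$

Here $x^\top w_0$, $\kappa$ and $G$ are $\mathcal F_k$-measurable, and $\mathbb E(x^\top\Delta)^2=\mathbb E|\Delta|^2$. Replacing $Z^\top Z/\sqrt m$ by the matrix $\Phi$ of Lemma 1 costs $o(1)$ in $L^2$. With (2), we obtain

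$$\mathbb E\operatorname{Var}(\langle\Phi,G\rangle\mid\mathcal F_k)\le C\bar\varepsilon+o(1).\tag{4}$$

**Step 3: $G$ is near a small space known to the probe.** Given $\mathcal F_k$, the matrix $Z$ is a standard Gaussian conditioned on a set $A$ that depends only on $(x,w^*,\Pi)$. The Gaussian measure of $A$ is at least the probability of the observed trace given $(x,w^*)$. So $\mathbb E\log(1/\mathbb P(A))\le B$.

Take the span of the eigenvectors counted in Lemma 1. The conditional variance in (4) is at least a quarter of the squared distance from $G$ to this span. Let $\mathcal T$ be the space of upper-left $d\times d$ corners of matrices in the span. It is a function of $(x,w^*,\Pi)$, and

$$\mathbb E\dim\mathcal T\le288B/\delta=o(s^2),\qquad\mathbb E\operatorname{dist}\big(\operatorname{sym}(u_0e^\top),\mathcal T\big)^2\le C\bar\varepsilon+o(1).$$

**Step 4: decoding.** By Lemma 2 and Cauchy–Schwarz, $2s$ bits select a subspace $V$ of dimension at most $3s$ with

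$$\mathbb E[\operatorname{dist}(u_0,V)\operatorname{dist}(e,V)]\le C\sqrt{\bar\varepsilon}+o(1).$$

Let $R=\sqrt{d/s}\to\infty$. The rest of the hint gives the points $u',e'$ nearest to $P_Vu_0,P_Ve$ in a $1/R$-net of the ball of radius $R$ in $V$. This takes $O(s\log(d/s))=o(d)$ bits, and the rounding errors are $o(1)$ in $L^2$.

The probe returns $w'=w^*-e'$ and $u'$. Up to rounding,

$$|\hat w-w'|\le\operatorname{dist}(e,V)+|\hat w-w_0|,\qquad|u-u'|\le\operatorname{dist}(u_0,V)+|u-u_0| .$$

Multiply these and take expectations. By (3), the additional terms contribute $O(\sqrt\delta)=O(\sqrt{\bar\varepsilon})$. ∎

## B Theorem 2

The argument takes a high moment so that a union bound over transcripts is affordable, as in Raz (2017) and Sharan et al. (2019). Robustly independent vectors play a similar role in Marsden et al. (2022).

### B.1 Setup

Append to the hint of Theorem 1 a bit $\theta$, equal to $1$ if the primal estimate is the more accurate and $0$ otherwise. Let $v$ be the more accurate estimate, and let $v^*=\theta\hat w+(1-\theta)u$. Then

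$$\eta^2:=\mathbb E|v-v^*|^2\le C\sqrt{\bar\varepsilon}+o(1).$$

Let $J$ be a union of segments with $m\le d$ examples, and suppose $\delta=m/d$ is bounded away from zero. Let $\pi$ be the transcript of a deterministic protocol between $J$ and the other examples, with $x$ public. We require that $\pi$ have $O(B+d)$ bits and that $(x,\pi,D_{-J})$ determine $\Pi$. For Theorem 2 we take $\pi=\Pi$. Appendix C makes another choice.

Write $a=(w^*,D_{-J},\text{hint})$. Then $v$, $\theta$ and

$$Y=\theta(b-b_J)+(1-\theta)x/\sqrt d-(S-A_J)v$$

are functions of $(x,\pi,a)$, where $A_J=X_J^\top X_J/d$ and $b_J=X_J^\top y_J/d$. By the definitions of $\hat w$ and $u$,

$$A_Jv-\theta b_J-Y=S(v-v^*).\tag{5}$$

Let $\mu$ be the law of $a$ given $(x,\pi,D_J)$.

**A reference law that does not depend on $D_J$.** Fix $x$. The transcript equals $\pi$ exactly when $D_J\in\Omega_\pi$ and $D_{-J}\in\Omega'_\pi$, for some sets $\Omega_\pi,\Omega'_\pi$. Let $\nu_\pi$ be the law of $(w^*,D_{-J})$ conditioned on $D_{-J}\in\Omega'_\pi$, together with an independent uniform hint.

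Let $\mathcal L\le(2\pi\sigma^2)^{-m/2}$ be the density of $y_J$ given $(X_J,w^*)$, where $2\pi$ is the usual constant. Let $\bar{\mathcal L}$ be its average over $\nu_\pi$. If the hint has $h$ bits, Bayes' rule gives $\mu\le2^h(\mathcal L/\bar{\mathcal L})\,\nu_\pi$.

Given $X_J$, the pair $(\pi,y_J)$ has density $\mathbb P(\Omega'_\pi)\mathbf 1[D_J\in\Omega_\pi]\,\bar{\mathcal L}$. Also $\sum_\pi\mathbb P(\Omega'_\pi)\mathbf 1[D_J\in\Omega_\pi]=1$. So, with $\varphi$ the standard Gaussian density on $\mathbb R^m$,

$$\mathbb P\big(\bar{\mathcal L}<\exp(-m)\varphi(y_J)\big)\le\exp(-m).$$

We have $h=o(d)$, and $|y_J|^2\le2(1+\sigma^2)m$ with probability $1-o(1)$. Hence, with probability $1-o(1)$,

$$\mu\le\exp(C_1m)\,\nu_\pi,\tag{6}$$

where $C_1>0$ depends only on $\sigma$.

### B.2 The conditional law of the model is concentrated

Choose $C_2$ so that $|\hat w|,|u|,|b_J|\le C_2-1$ with probability $1-o(1)$. Define $t$ by $\sqrt{3t}=\exp(-C_1-1)$. For $\tau\in(0,1]$ bounded away from zero, put $\rho=t^2\tau\sqrt\delta/2$.

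Given $(x,\pi,D_J)$, call $a'$ **good** if

$$|v(a')|\le C_2\qquad\text{and}\qquad|A_Jv(a')-\theta(a')b_J-Y(a')|\le\rho .$$

Let $\mathcal N$ be the set of good $a'$ with $\theta(a')=\theta$ and $|v(a')-v|\le4\tau$.

**Lemma 4.** *Suppose $\eta^2\le c\gamma\tau^2\delta$. For large $d$, with probability at least $1-\gamma/5$, all of the following hold: $\|S\|\le\Lambda$, $|v-v^*|\le\tau$, inequality (6), and $\mu(\mathcal N)\ge\exp(-m)$.*

*Proof.* Let $\beta=\gamma/20$. By Markov's inequality, $|v-v^*|\le\rho/\Lambda\le\tau$ except with probability $\beta$. By (5), the true $a$ is then good, except with further probability $o(1)$.

Call $(x,\pi,D_J)$ **diffuse** if (6) holds, $|b_J|\le C_2$, and every subspace $V$ of dimension less than $s$ satisfies

$$\mu\big(a'\text{ is good and }\operatorname{dist}(v(a'),V)>\tau\big)>\beta .$$

In that case, with probability at least $\beta^s$, $s$ independent draws from $\mu$ are all good and have $\tau$-spread vectors.

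We now bound the overall probability of this event. By (6), we may draw from $\nu_\pi$ instead, at the cost of a factor $\exp(C_1ms)$. Next sum over the $2^{O(B+d)}$ values of $\pi$, bounding each conditional probability given $(x,D_J)$ by one. For a fixed $\pi$, the draws are now independent of $D_J$. Finally, replace $b_J$ by a point of a $\rho$-net, which doubles the tolerance to $t^2\tau\sqrt\delta$, and apply Lemma 3 to $X_J$. This gives

$$\beta^s\,\mathbb P(\text{diffuse})\le\exp(C_1ms)\,2^{O(B+d)}\,(3C_2/\rho)^d\,\big(2(3t)^{m/2}\big)^s .$$

By the choice of $t$, $\mathbb P(\text{diffuse})\le\exp(-ms+O(s+B+d))\to0$.

So with probability $1-o(1)$, there is a subspace $V$ of dimension less than $s$ that is within $\tau$ of $v(a')$ for all good $a'$ outside a set of $\mu$-mass $\beta$. Group the remaining good $a'$ by $\theta(a')$ and by the nearest point of a $\tau$-net of the $C_2$-ball of $V$. There are $\exp(o(d))$ groups, and within a group the vectors differ by at most $4\tau$.

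Groups of mass less than $\exp(-m)$ have total mass $o(1)$. If the true $a$ lies in any other group, that group is contained in $\mathcal N$. The total failure probability is at most $2\beta+o(1)$. ∎

### B.3 The probe

Choose $J$ so that $\delta$ is within a factor of two of a small constant times $\gamma$. This is possible because $K\ge C\gamma^{-10}$. Put $\tau=\gamma\sqrt\delta/(6\Lambda)$. Lemma 4 then needs $\eta^2\le c\gamma^5$, which holds if $\bar\varepsilon$ is at most a small constant times $\gamma^{10}$. The hypotheses of Theorem 2 ensure this.

Given $(x,\Pi)$, the probe draws $\lceil\exp((C_1+2)m)\rceil$ independent samples from $\nu_\Pi$. On the event of Lemma 4, $\nu_\Pi(\mathcal N)\ge\exp(-(C_1+1)m)$, so some sample $a'$ lies in $\mathcal N$ with probability $1-o(1)$. The new hint is its index, which takes at most $\gamma d$ bits.

The probe returns $\theta(a')$, $v'=v(a')$ and $g'=Y(a')$. Then $|v'-v^*|\le5\tau\le\gamma$. Since $\nabla_Jv^*=A_Jv^*-\theta b_J$, $a'$ is good, and $\|A_J\|\le\Lambda$,

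$$|g'-\nabla_Jv^*|\le\rho+5\Lambda\tau\le\gamma\sqrt\delta .\qquad∎$$

### B.4 The corollary

Logits are bounded, so truncating the exponential series at degree $\log d$ changes each attention output by $d^{-\omega(1)}$. In the truncated network, segments interact only through the stated moments and the public query token. There are $d^{2-\Omega(1)}$ moments, because the head dimension is fixed.

Let the depth be $L$. Round the moments of layer $\ell$ to a randomly shifted grid of mesh $d^{-M(L+1-\ell)}$, for a large constant $M$. Each moment then takes $O(\log d)$ bits, so the rounded network is narrow. Errors grow by a factor $d^{O(1)}$ per layer, so the prediction changes by $o(1)$. Theorem 2 applies after halving $c$.

The error arriving at layer $\ell$ is at most $d^{-M+O(1)}$ times that layer's mesh. So with probability $1-o(1)$, rounding the moments of the original network reproduces the trace of the rounded network. ∎

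## C Theorem 3

Put $\tau=\gamma/7$. Take $\delta$ within a factor of two of $c'\gamma^2/(r+\log(1/\gamma))$, for a small constant $c'$. The probe will not read the trace, so $K$ can be as large a constant as we like. Since $\varepsilon\log(2/\varepsilon)\le C\varepsilon^{0.95}$, the hypothesis on the loss gives $\eta^2\le c\gamma\tau^2\delta$, as Lemma 4 requires.

**Choosing the batch.** Let $\tilde v$ be the point nearest to $v^*$ in a $\tau$-net of the $C_2$-ball. Then $(z,\theta,\tilde v)$ has entropy at most $Cd(r+\log(1/\gamma))$.

There are at least $c/\delta$ disjoint unions of segments of the required size, and they are independent given $(x,w^*)$. So their conditional mutual informations with $(z,\theta,\tilde v)$ sum to at most this entropy. Also $I(D_J;w^*)\le(m/2)\log(1+\sigma^{-2})$. Hence one such batch $J$ satisfies

$$\mathcal I:=I(D_J;\theta,\tilde v\mid x,z)\le I(D_J;w^*)+I(D_J;z,\theta,\tilde v\mid x,w^*)\le C\delta d\,(r+\log(1/\gamma)).$$

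**Applying Lemma 4.** Use the protocol in which, at each step, the segments of $J$ write their partial sums and the other party writes $z_\ell$. Its transcript $\pi$ meets the requirements of Appendix B.1, and it is a function of $(x,z,D_J)$. So $\mu$ is the law of $a$ given $(x,z,D_J)$.

Let $\mathcal E$ be the event, determined by $(x,z,\theta,\tilde v,D_J)$, that

$$\mu\big(\theta(a')=\theta,\ |v(a')-\tilde v|\le6\tau\big)\ge\exp(-m).$$

By Lemma 4, $\mathbb P(\mathcal E)\ge1-\gamma/5-o(1)$.

**Removing the batch.** Let $p=\mathbb P(\mathcal E\mid x,z,\theta,\tilde v)$. Let $q$ be the same probability when $D_J$ is redrawn from its law given $(x,z)$ only. Let $\mathcal D$ be the relative entropy between these two laws of $D_J$, so that $\mathbb E\mathcal D=\mathcal I$. Data processing gives $p\log(1/q)\le\mathcal D+\log2$.

By Markov's inequality, with probability at least $1-3\gamma/5-o(1)$, both $p\ge1/2$ and $\mathcal D\le5\mathcal I/\gamma$. Then $q\ge\frac14\exp(-10\mathcal I/\gamma)$.

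A fresh sample from the law of $(\theta,v)$ given $(x,z)$ has the right bit and lies within $6\tau$ of $\tilde v$ with probability at least $q\exp(-m)$. The probe draws $\lceil\exp(2m+10\mathcal I/\gamma)\rceil$ such samples, and the hint indexes a successful one. For small $c'$ the index takes at most $\gamma d$ bits. With probability at least $1-\gamma$, the output is within $7\tau=\gamma$ of $v^*$. ∎

## D Theorem 4

The spectrum of $S$ converges to a shifted Marchenko–Pastur law, which is not a point mass. Let $\lambda$ have that law. Given $X$, the vector $\hat w$ is a centered Gaussian with covariance $(I-\sigma^2S^{-1})/d$. So the squared lengths of the components of $\hat w$ and $u$ orthogonal to $x$ converge in probability to $\mathbb E(1-\sigma^2/\lambda)>0$ and $\operatorname{Var}(1/\lambda)>0$. Fix $c_0>0$ such that both lengths exceed $c_0$ with probability $1-o(1)$.

**Part 1.** Run gradient descent for $\hat w$ with step $1/\Lambda$, pooling clipped gradients at $O(\log d)$ bits per coordinate. Round each iterate to a $c\sqrt\varepsilon$-net of a fixed ball. The iteration contracts as in (1), so $O(\log(1/\varepsilon))$ steps suffice. The trace does not depend on $x$.

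Suppose a probe recovers $u$ within $\gamma_0$ with probability at least $1/2$. Draw $s$ independent queries $x^{(j)}$ for the same examples, with dual models $u_j$ and probe outputs $u_j'$. When $\|S\|\le\Lambda$, the vector $u_j$ has covariance at least $\Lambda^{-2}I/d$ given the examples and earlier outputs. It is therefore at distance at least $1/(2\Lambda)$ from the span of those outputs, with probability $1-o(1)$.

For $\gamma_0\le1/(4\Lambda)$, Jensen's inequality now shows that with probability at least $3^{-s}$, the $u'_j$ are $1/(4\Lambda)$-spread and $|Su_j'-x^{(j)}/\sqrt d|\le\Lambda\gamma_0$ for all $j$.

Fix the queries and all inputs except the first $m=\min(n,d)$. Take a union bound over traces and hints, and apply Lemma 3 with $t=1/12$. For small $\gamma_0$ this gives

$$3^{-s}\le2^{B+\gamma_0ds}\,2^{(1-m)s},$$

which is false for large $d$.

**Part 2.** Run the same iteration for $u$, and then pool the scalar $\sum_i(u^\top x_i)y_i/\sqrt d$ with the last iterate in place of $u$. Given $(x,X)$, the labels have covariance $XX^\top/d+\sigma^2I$. So the excess loss is at most $C$ times the mean squared error of that iterate, plus $o(1)$.

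Given $(x,X)$, only the last $O(\log d)$ bits of the trace vary. The probe therefore has at most $2^{\gamma_0d+O(\log d)}$ possible outputs. If $|\hat w|\ge c_0$ and $\hat w$ is within $c_0/2$ of an output, its projection on that output's direction is at least $c_0/2$. For a fixed direction this has probability at most $\exp(-c_0^2d/8)$. A union bound finishes the proof for small $\gamma_0$.

**Part 3.** Use one token for each example and one for the query. A head whose values are one-hot position codes returns its attention weights. Taking logarithms, and using its own logit, a token then recovers every logit of that head.

In the first layer, each token uses this to obtain its inner products with all inputs up to its own. It keeps these, its label and its position, and erases its input. The example tokens now hold the rows of a lower-triangular matrix $\Gamma$ with $XX^\top=\Gamma+\Gamma^\top$, and they never change again.

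The query token reads $y$ in the same way. For any vector $\zeta\in\mathbb R^n$ it holds, it can also read $\Gamma\zeta$, using the rows as keys. To read $\Gamma^\top\zeta$, it writes $\zeta=\zeta^+-\zeta^-$ with positive entries, attends with logits $\log\zeta^\pm_j$ and the rows as values, and undoes the known normalization. Its own value is zero.

So each layer performs one gradient step for $(XX^\top/d+\sigma^2I)\zeta=y$. After $j$ steps of size $1/\Lambda$, the output $\sum_i\zeta_i\,x^\top x_i/d$ equals $F_j$. By (1), depth $O(\log(1/\varepsilon))$ suffices.

Every hidden state above the input layer is a function of inner products and labels. Apply a uniformly random rotation fixing $x$ to the inputs and to $w^*$. This preserves the distribution and those states, and it rotates $\hat w$ and $u$. A fixed vector is within $c_0/2$ of either rotated model only if their components orthogonal to $x$ make an angle of at most $30^\circ$, which has probability $\exp(-cd)$. A union bound over the $2^{\gamma_0d}$ hints finishes the proof. ∎

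## E Lemmas 1–3

### E.1 Lemma 1

For symmetric $T$, the variance of $\langle Z^\top Z/\sqrt m,T\rangle$ is $2|T|^2$. We have $\tilde Z=Z$ except with exponentially small probability, so the covariance of $\Phi$ is at least the identity for large $d$. Projection onto a convex set is a contraction, so $\Phi$ is $6\sqrt{d/m}$-Lipschitz in $Z$.

Talagrand's (1996) inequality states that the squared quadratic transport distance from a law to the standard Gaussian is at most twice their relative entropy. So $\Phi$ can be coupled with a copy $\Phi_A$ conditioned on $A$ such that

$$\mathbb E|\Phi-\Phi_A|^2\le72\,(d/m)\log(1/\mathbb P(A)).$$

Suppose $N$ eigenvalues are at most $1/4$. Project both variables onto the corresponding eigenvectors and center them. The resulting $L^2$ norms are at least $\sqrt N$ and at most $\sqrt N/2$, respectively. So the left side is at least $N/4$. ∎

### E.2 Lemma 2

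Let $T_1,\dots,T_N$ be an orthonormal basis of $\mathcal T$, and let $M=\sum_jT_j^2$, which has trace $N$. Let $V_0$ be spanned by the top $s$ eigenvectors of $M$. Unit vectors $p\perp V_0$ satisfy $p^\top Mp\le N/s$.

Write $Q_W$ for the projection onto $W^\perp$. Choose orthonormal $p_1,p_2\perp V_0$ whose span contains $Q_{V_0}u$ and $Q_{V_0}e$, and let $P$ project onto this span.

Draw independent standard Gaussian vectors $g_1,\dots,g_s$. As in one-bit compressed sensing (Plan & Vershynin, 2013), put

$$p_l'=\frac{\sqrt{\pi/2}}{s}\sum_{i=1}^s\operatorname{sign}(g_i^\top p_l)\,g_i,\qquad l=1,2 .$$

Then $p'_l$ has mean $p_l$ and covariance at most $(2/s)I$.

The linear map $T\mapsto Tp_l'$ from $\mathcal T$ to $\mathbb R^d$ has squared Hilbert–Schmidt norm $p_l'^\top Mp_l'$, whose mean is at most $3N/s$. Let $V_l$ be spanned by its top $s$ left singular vectors, and put $V=V_0+V_1+V_2$. Given $\mathcal T$ and the $g_i$, this space is determined by $2s$ signs. That defines the family.

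For every fixed $T\in\mathcal T$,

$$\mathbb E|Q_VTp_l'|^2\le3N|T|^2/s^2,\qquad\mathbb E|T(p_l-p_l')|^2\le2|T|^2/s .$$

Hence $\mathbb E|Q_VTP|^2\le12|T|^2(N/s^2+1/s)$.

Let $G=\operatorname{sym}(ue^\top)$, and let $T$ be its projection onto $\mathcal T$, so that $|T|\le|u||e|$. The choice of $P$ gives $GQ_{V_0}=GP$. Using also $V_0\subseteq V$,

$$\frac{|Q_Vu|\,|Q_Ve|}{\sqrt2}\le|Q_VGQ_V|\le|Q_VGQ_{V_0}|=|Q_VGP|\le|G-T|+|Q_VTP| .$$

Take expectations and use $\sqrt{24}<5$. ∎

### E.3 Lemma 3

We use Gaussian conditioning for Wishart matrices, as in Braverman et al. (2020). We also use a volume bound: a standard Gaussian in $\mathbb R^k$ lies in a given ball of radius $\lambda\sqrt k$ with probability at most $(1.65\lambda)^k$.

Fix $j$. Let $W=\operatorname{span}(v_1,\dots,v_{j-1})$ and $U=XW$, and condition on $XP_W$ and $P_UX$. This determines the first $j-1$ events. The remaining matrix $G=Q_UX$ is standard Gaussian from $W^\perp$ to $U^\perp$, and

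$$X^\top Xv_j=(P_UX)^\top(P_UX)v_j+\tau_jG^\top Gp,$$

where $Q_Wv_j=\tau_jp$ with $|p|=1$ and $\tau_j\ge\tau$. The first term is fixed by the conditioning.

The vector $Gp$ is standard Gaussian in dimension at least $m/2$. So $|Gp|\le t\sqrt m$ has probability at most $(3t)^{m/2}$.

Otherwise, condition on $Gp$ too. The component of $G^\top Gp$ orthogonal to $p$ is $|Gp|\,g$, with $g$ standard Gaussian in dimension at least $d/2$. The $j$-th event confines $g$ to a ball of radius $t\sqrt d$, which has probability at most $(3t)^{d/2}$.

So each event has conditional probability at most $2(3t)^{m/2}$. Multiplying over $j$ proves the lemma. ∎
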